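# Which Speedup Functions Make Trees of Malleable Tasks Easy to Schedule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree of malleable tasks can be scheduled optimally in polynomial time when all tasks have speedup $p^\alpha$ (Prasanna and Musicus), or when all have speedup $\min(p,1)$ (Muntz and Coffman). We ask which other speedup functions, shared by all tasks, have this property. We answer for every polynomial-time computable concave speedup that is either linear near the origin, or three times continuously differentiable until it levels off. The number of processors is constant over time and is part of the input. For the capped power laws $c\min(p,q)^\alpha$, we give an optimal polynomial algorithm that covers both classical cases. For every other function in the two classes, minimizing the makespan is strongly NP-hard and has no FPTAS unless P = NP. In particular, the $p^\alpha$ model with rational $0<\alpha<1$ becomes strongly NP-hard on trees when tasks must receive whole cores, even with free preemption. Trees are also strongly NP-hard to schedule under Amdahl's law.

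## 1 Introduction

The multifrontal factorization of a sparse matrix is organized as a tree of tasks, each of which is itself a parallel computation. A runtime system can change the resources of a running task, so these tasks are modeled as *malleable*: on a share $p$ of the processors, a task progresses at speed $f(p)$. The goal is to complete the tree as early as possible.

Independent tasks with concave speedups can be scheduled efficiently [13]. For general task graphs, the problem is NP-hard already for $f(p)=\min(p,1)$ [14]. Makarychev and Panigrahi [8] give a $(2+\varepsilon)$-approximation for concave speedups, and a $(1+\varepsilon)$-approximation for power laws with a common exponent. Drozdowski and Kubiak [4] and Marchal et al. [9] prove NP-hardness in models where the limits on parallelism depend on the task.

For trees whose tasks all have the same speedup, there are two classical exact results. Muntz and Coffman [11] solve the case $\min(p,1)$, for which Gonzalez and Johnson [6] give a faster algorithm. Prasanna and Musicus [12] solve the case $p^\alpha$ by optimal control. Guermouche, Marchal, Simon and Vivien [7] validate this second model on sparse factorization kernels. They also reprove its solution by scheduling arguments, showing that each subtree behaves like a single task of some *equivalent length*.

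A power law is only a fit to measurements, so it matters how much of this tractability depends on its exact form. We therefore fix the speedup function and ask: *for which functions can trees be scheduled optimally in polynomial time?* To our knowledge, this classification has not been studied, and no single concave speedup was known to make the problem on trees NP-hard.

We obtain the following results. The hardness results assume that $f$ is computable in polynomial time.

- In Sect. 4, we give an optimal algorithm for the capped power laws $c\min(p,q)^\alpha$.
- In Sect. 5.1, we prove strong NP-hardness for every other concave speedup that is linear near the origin. This includes the models with whole cores.
- In Sect. 5.2, we prove strong NP-hardness for every other concave speedup that is $C^3$ until it levels off.

## 2 Variants of the Malleable Task Model

The discussion of the $p^\alpha$ model in [7] suggests two corrections to it.

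The first concerns large shares. Measured speedups stall beyond a threshold, and a task may not be allowed to use more cores than a node contains. A common limit $q$ gives the speedup $\min(p,q)^\alpha$.

The second concerns small shares. Fractional shares are justified by time sharing, but a task that owns a core for a fraction $p<1$ of the time progresses at speed $p$, not $p^\alpha$. Correcting this gives $\min(p,p^\alpha)$. If all fractional shares are obtained by time sharing, the speedup is the piecewise linear interpolation of the values $k^\alpha$ at the integers.

The first correction keeps the problem polynomial, and the second does not. The table lists these and other examples. All parameters are fixed rationals, with $0<\alpha<1$ and $0<s<1$.

| Common speedup | Complexity on trees |
|---|---|
| $p^\alpha$ | polynomial [7, 12] |
| $\min(p,1)$ | polynomial [6, 11] |
| $\min(p,q)^\alpha$ | polynomial (Theorem 2) |
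| $\min(p,p^\alpha)$ | strongly NP-hard (Theorem 3) |
| $k^\alpha$ on whole cores | strongly NP-hard (Corollary 1) |
| Amdahl's law $p/(1-s+sp)$, or $\log(1+p)$ | strongly NP-hard (Theorem 4) |

## 3 Model and Notations

A *speedup function* is a continuous, concave, nondecreasing function $f$ on $[0,\infty)$, with $f(0)=0$ and $f(1)>0$. It is *computable* if, for rational $p$, one can compute $f(p)$ within $2^{-b}$ in time polynomial in $b$ and the size of $p$.

An instance of $\mathrm{Tree}(f)$ consists of an in-tree of $n$ tasks, with positive rational lengths $L_i$, and an integer number $P\ge1$ of processors. A schedule gives each task a piecewise continuous share $p_i(t)\ge0$, with $\sum_i p_i(t)\le P$. Task $i$ completes when $\int f(p_i(t))\,dt$ reaches $L_i$, and it cannot start before its children complete. We write $M^*$ for the infimum of the makespans.

Let $x_{\max}=\sup f$. Let $g(x)=\min\{p: f(p)\ge x\}$ be the share needed to run at speed $x$, with $g(x)=+\infty$ if no share suffices. The function $g$ is convex, and it is finite and increasing on $[0,x_{\max})$. We may assume that a task running at speed $x$ uses exactly $g(x)$ processors.

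**Definition 1.** A speedup function is a *capped power law* if $f(p)=c\min(p,q)^\alpha$, with $c>0$, $0<\alpha\le1$ and $0<q\le\infty$. It is *regular* if at least one of the following holds:

- (L) $f$ is linear on some interval $[0,p_0]$ with $p_0>0$;
- (S) $f$ is of class $C^3$ on $\{p: 0<f(p)<x_{\max}\}$.

Every capped power law satisfies (S). We call $\mathrm{Tree}(f)$ *intractable* if it is strongly NP-hard and, unless P = NP, there is no FPTAS for the value $M^*$. Our main result combines Theorems 2, 3 and 4.

**Theorem 1.** *Let $f$ be a computable regular speedup function. If $f$ is a capped power law, then $M^*$ can be computed within $2^{-b}$ in time polynomial in $b$ and the input size. Otherwise, $\mathrm{Tree}(f)$ is intractable.*

The next lemma allows the reductions to use forests and real lengths.

**Lemma 1.** *Suppose that the instances of an NP-hard promise problem can be mapped to forests with real lengths, together with an integer $P$ and reals $T,\zeta>0$, such that:*

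- *$n$, $P$, $T$, $1/\zeta$ and the lengths are polynomially bounded, and the construction can be computed to any precision in polynomial time;*
- *$M^*\le T$ for positive instances, and $M^*\ge T+\zeta$ for negative ones.*

*Then $\mathrm{Tree}(f)$ is intractable.*

*Proof.* Increasing a length by $\varepsilon$ increases $M^*$ by an amount between $0$ and $\varepsilon/f(1)$, since one can insert a time slot in which this task runs alone. We can therefore add a short common root and round all lengths up to multiples of an inverse polynomial, while increasing $M^*$ by at most $\zeta/3$. After scaling, the lengths are polynomially bounded integers, and the relative gap is still inverse polynomial. ∎

## 4 Optimal Solution for Capped Power Laws

We choose units so that $f(p)=\min(p,1)^\alpha$, first replacing $q$ by $P$ if $q=\infty$. The number $P$ is then any positive real. We put $r=1/\alpha$, and we allow forests.

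We also reverse time. Throughout this section, *a task precedes its children*, and it is *ready* if it is unfinished and its parent, if any, is complete. Reading such a schedule backwards gives a schedule of the in-tree with the same makespan.

The algorithm uses the equivalent length of [7, 12]. The idea of reserving a processor for each heavy subtree of an out-forest is due to Gonzalez and Johnson [6], for $\alpha=1$. Aupy et al. [1] treat trees with a maximum speed when the total energy is minimized. Here the resource limit applies at every instant, which couples the subtrees.

**Definition 2.** At any time, the *equivalent length* of task $i$ is

$$\mathcal L_i=(\text{remaining length of } i)+\Big(\sum_{c\text{ child of }i}\mathcal L_c^{\,r}\Big)^{1/r}.$$

**Algorithm CappedPM.** At time $0$, and whenever a task completes, set the speeds as follows.

1. If at most $P$ tasks are ready, run each of them at speed $1$.
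2. Otherwise, find $U>0$ such that
$$\sum_{i\text{ ready}}\min(1,\mathcal L_i/U)^r=P,\tag{1}$$
and run each ready task $i$ at speed $\min(1,\mathcal L_i/U)$.

The left side of (1) equals the number of ready tasks for $U\le\min_i\mathcal L_i$, and then decreases strictly and continuously to $0$. Hence $U$ exists and is unique.

The schedule consists of phases $[t_{k-1},t_k]$ for $k=1,\dots,K$, with $t_0=0$ and $K\le n$. If phase $k$ uses rule 2, let $U_k$ be its value of $U$, and let $U_k^-=U_k-(t_k-t_{k-1})$. If it uses rule 1, let $U_k=U_k^-=0$.

We cut each task into *pieces*, one for each phase in which it runs. The pieces form a forest, in which the children of a piece of phase $k$ belong to phase $k+1$. A piece $j$ has a length $\ell_j$ and a speed $x_j$. It is *saturated* if $x_j=1$. Let $\Lambda_j$ and $\Lambda_j^-$ be the equivalent lengths of its task at the start and at the end of its phase. Then

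$$(\Lambda_j^-)^r=\sum_{c\text{ child of }j}\Lambda_c^r.\tag{2}$$

**Lemma 2.**

*(a) $U_k^-\ge0$. If $U_k^-=0$, the unsaturated pieces of phase $k$ have no children.*

*(b) If $U_k^->0$, every piece $j$ of phase $k$ has a child and satisfies $x_j=\min(1,\Lambda_j^-/U_k^-)$. Moreover, $U_{k+1}\ge U_k^-$.*

*(c) The children of an unsaturated piece are unsaturated. No valid schedule completes a saturated piece of phase $k$ before time $t_k$.*

*Proof.* Under rule 1, all pieces are saturated, and (a) and (b) are trivial. Under rule 2, more than $P$ tasks are ready, so some piece is unsaturated. An unsaturated piece has $\Lambda_j=x_jU_k$, hence $\Lambda_j^-=x_jU_k^-$. A saturated piece has $\Lambda_j\ge U_k$, hence $\Lambda_j^-\ge U_k^-$. This proves (a) and the first sentence of (b).

In case (b), more than $P$ tasks are therefore ready at time $t_k$. By (2) and the subadditivity of $\min(1,\cdot)$,

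$$\sum_{c\text{ in phase }k+1}\min(1,\Lambda_c/U_k^-)^r\ \ge\sum_{j\text{ in phase }k}\min(1,\Lambda_j^-/U_k^-)^r=P.$$

Thus $U_{k+1}\ge U_k^-$.

Finally, if $c$ is a child of an unsaturated piece $j$, then $\Lambda_c\le\Lambda_j^-<U_k^-\le U_{k+1}$, so $c$ is unsaturated. A saturated piece of phase $k$ thus ends a path of saturated pieces of total length $t_k$, and no speed exceeds $1$. ∎

If the last phase uses rule 1, the schedule is optimal by (c). From now on, assume that it uses rule 2. By (b), $U_K^-=0$.

Let $k_0$ be the largest index $k<K$ with $U_k^-=0$, or $k_0=0$ if there is none. All phases after $k_0$ use rule 2, and so use all $P$ processors. By (a) and (c), no valid schedule starts a piece of these phases before $t_{k_0}$. We consider only these pieces.

Define $\sigma_{k_0+1}=1$, and $\sigma_{k+1}=\sigma_kU_k^-/U_{k+1}$ for $k_0<k<K$. These numbers are positive and, by (b), nonincreasing. Let $\sigma(t)=\sigma_k$ during phase $k$, and let $S(t)=\int_t^{t_K}\sigma$. Backward induction gives

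$$S(t_k)=\sigma_kU_k^-\qquad\text{and}\qquad S(t_{k-1})=\sigma_kU_k.$$

For a piece $j$ of phase $k$, put $\Phi_j=(x_j/\sigma_k)^r$. The next lemma replaces the flow conservation property of the uncapped model.

**Lemma 3.** *Let $j$ be a piece of phase $k$, with $k_0<k<K$, and let $e_j=\sum_{c\text{ child of }j}\Phi_c-\Phi_j$. Then $e_j\ge0$, and $e_j=0$ if $j$ is unsaturated.*

*Proof.* By Lemma 2(b) and the two expressions for $S(t_k)$,

$$\Phi_j=\min\Big(\frac1{\sigma_k},\frac{\Lambda_j^-}{S(t_k)}\Big)^r,\qquad \Phi_c=\min\Big(\frac1{\sigma_{k+1}},\frac{\Lambda_c}{S(t_k)}\Big)^r.$$

Since $\sigma_{k+1}\le\sigma_k$, equation (2) and subadditivity give $e_j\ge0$. If $j$ is unsaturated, so are its children. Each minimum then equals its second argument, and (2) gives $e_j=0$. ∎

**Theorem 2.** *For a capped power law, CappedPM builds an optimal schedule of any forest, using $O(n^2\log n)$ arithmetic operations and evaluations of $x^\alpha$ and $x^{1/\alpha}$. If $f$ is computable, $M^*$ can be computed within $2^{-b}$ in time polynomial in $b$ and the input size.*

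*Proof.* Consider any valid schedule of makespan at most $t_K$. Let $b_j$ be the time at which it completes piece $j$, except that we set $b_j=t_K$ for the pieces of phase $K$. Let $a_j=t_{k_0}$ for the pieces of phase $k_0+1$, and $a_j=b_{\mathrm{parent}(j)}$ for the others. Piece $j$ runs within $[a_j,b_j]$, at some speed $z_j(t)$.

Apply the convexity inequality $y^r\ge rv^{r-1}y-(r-1)v^r$ with $y=z_j(t)/\sigma(t)$ and $v=\Phi_j^{\alpha}$. Multiplying by $\sigma(t)$ and integrating gives

$$\int_{a_j}^{b_j}\sigma^{1-r}z_j^r\ \ge\ r\,\Phi_j^{1-\alpha}\ell_j-(r-1)\,\Phi_j\big(S(a_j)-S(b_j)\big).$$

Summing over the pieces, we obtain

$$\int_{t_{k_0}}^{t_K}\sigma^{1-r}\sum_jz_j^r\ \ge\ C-(r-1)\sum_{j\text{ not in phase }K}e_jS(b_j),\tag{3}$$

where $C$ does not depend on the schedule.

For the schedule of CappedPM, (3) is an equality, and its left side is $P\int_{t_{k_0}}^{t_K}\sigma^{1-r}$. If $e_j>0$, then $j$ is saturated, so CappedPM minimizes $b_j$ by Lemma 2(c). Since $S$ is decreasing, CappedPM minimizes the right side of (3).

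The left side of (3) is therefore at least $P\int_{t_{k_0}}^{t_K}\sigma^{1-r}$ for every schedule considered. As $\sum_jz_j^r\le P$, such a schedule uses all processors at almost every time in $[t_{k_0},t_K]$. It cannot end before $t_K$, which proves optimality.

In each phase, (1) is solved by sorting the $\mathcal L_i$ and trying each possible number of saturated tasks. This gives the operation count.

For the last claim, note that $M^*$ is the duration of the first phase plus the optimal makespan of the remaining forest. One phase can be computed to any precision in polynomial time by bisection on $U$. Indeed, all shares are monotone in $U$, so each is at least as accurate as their sum. We then round the remaining lengths and delete the tasks whose remaining length is below the precision. By the bound in the proof of Lemma 1, the errors of the at most $n$ phases only add up. ∎

## 5 Hardness for the Other Speedup Functions

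In this section, $f$ is fixed, and constants may depend on it. Both reductions build forests of caterpillars, that is, chains with leaves attached, together with isolated tasks. The isolated tasks absorb all unused processors, so any inefficiency in the caterpillars increases the makespan.

### 5.1 Speedups That Are Linear Near the Origin

**Theorem 3.** *If a computable speedup function $f$ satisfies (L) and is not a capped power law, then $\mathrm{Tree}(f)$ is intractable.*

We choose units so that $f(p)=p$ on $[0,1]$. The new processor unit can be taken to be $1/d$ for an integer $d$, and we will take $P$ to be a multiple of $d$. Now $g(x)\ge x$, with equality on $[0,1]$. Moreover, $g$ is not affine on $(0,x_{\max})$, since otherwise $f(p)=\min(p,x_{\max})$.

A chain uses the least processor time when it runs at constant speed. The cost of deviating from speed $x$ is measured by

$$\Delta_x(\varepsilon)=g(x-\varepsilon)+g(x+\varepsilon)-2g(x).$$

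This is a convex nondecreasing function of $\varepsilon\ge0$, which vanishes at $0$. Since $g$ need not be smooth, we first find a scale at which it behaves well.

**Lemma 4.** *There are an interval $[a,b]\subset(0,x_{\max})$, a real $\gamma>0$ and an integer $\Gamma$ with the following property. Given an integer $u_0$, one can find in time polynomial in $u_0$ a rational $x$ and an integer $u$, with $u_0\le u=O(u_0^3)$, such that $\varepsilon=x/u$ satisfies*

$$[x-\varepsilon,x+\varepsilon]\subset[a,b]\qquad\text{and}\qquad \gamma/u^2\le\Delta_x(\varepsilon)\le\Gamma\,\Delta_x(\varepsilon/16).$$

*Proof.* Choose rational $a,b$ such that $g$ is not affine on $[a,b]$. For a small $\beta>0$, the function $g(x)-\beta x^2$ lies somewhere strictly below its chord over $[a,b]$. Its difference with the chord thus has an interior minimizer $x^*$. Consequently, $\Delta_{x^*}(\varepsilon)\ge2\beta\varepsilon^2$ for all small $\varepsilon$.

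We may assume that $u_0$ is large. For $u\ge u_0$, the quantity $\varphi(u)=\Delta_{x^*}(x^*/u)$ lies between $2\beta a^2/u^2$ and a constant. If $\varphi(16^ju_0)>16^3\varphi(16^{j+1}u_0)$ for all $0\le j<J$, these bounds give $16^J=O(u_0^2)$. Hence some $u=16^ju_0=O(u_0^3)$ satisfies $\varphi(u)\le16^3\varphi(16u)$.

Both $\varphi(u)$ and $\varphi(16u)$ are at least a constant times $u^{-2}$, and $g$ is Lipschitz on $[a,b]$. The inequalities therefore survive, with worse constants, when $x^*$ is rounded to a multiple of $u^{-3}$ and $g$ is evaluated within $u^{-3}$. It suffices to try the polynomially many pairs $(x,u)$ of this form. ∎

We reduce from Hitting Set. An instance consists of nonempty sets $E_1,\dots,E_m\subseteq V$ and an integer $k$ with $1\le k\le|V|$. For every constant $\Gamma$, it is NP-hard to distinguish instances with a hitting set of size $k$ from instances whose hitting sets all have size more than $\Gamma k$ [2].

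The reduction makes each set delay one of its elements, and charges each delayed element only once. A similar mechanism appears in hardness proofs for order scheduling [5].

*Proof of Theorem 3.* Add a new private element $o_j$ to each set $E_j$, and call the result $E_j^+$. Let $\nu=|V|+m$ be the total number of elements, and let $H=\Gamma\nu$. Apply Lemma 4 with $u_0=mH$, and write $\Delta=\Delta_x(\varepsilon)$. Set

$$T=3u,\qquad t_0=0,\qquad t_j=u+jH\in[u,2u]\quad(1\le j\le m).$$

Let $R=\nu\lceil g(b)\rceil$, $P=2dRT$ and $Q=P-R$. The forest has three kinds of tasks.

- Each element $v$ has a *chain* of total length $xT$. It is cut into tasks at the positions $x(t_j-1)$, for the indices $j$ with $v\in E_j^+$.
- For each $j$ and each $v\in E_j^+$, the *bundle* $(j,v)$ consists of $Q$ leaves. They are children of the task of chain $v$ that begins at position $x(t_j-1)$. Their length is $1$ if $v\in E_j$, and $t_j-t_{j-1}-|E_j|$ if $v=o_j$. The bundles of index at most $j$ thus have total length $Qt_j$.
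- There are $P$ identical isolated tasks, of total length
$$F=PT-Qt_m-\nu Tg(x)-ku\Delta.$$

Since $Tg(x)+u\Delta\le Tg(b)$, we have $F\ge Q(T-t_m)>0$.

*Positive instances.* Let $V'$ be a hitting set of size $k$. During $[t_{j-1},t_j]$, run the bundles of index $j$ one after another, with one processor per leaf. Put last the bundle of an element of $V'$. All the others then complete by time $t_j-1$.

A chain $v\notin V'$ runs at constant speed $x$, and reaches position $x(t_j-1)$ at time $t_j-1$. A chain $v\in V'$ runs at speeds $x-\varepsilon$, $x$ and $x+\varepsilon$ on the three thirds of $[0,T]$, and reaches this position at time $t_j$. All precedence constraints are thus respected.

The chains use at most $R$ processors at any time, and their total processor time is $\nu Tg(x)+ku\Delta$. The unused processor time is therefore exactly $F$. We share the unused processors equally among the isolated tasks. Each receives at most one processor, so they complete by time $T$. Hence $M^*\le T$.

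*Negative instances.* Suppose that a schedule ends by $T'=T+\zeta$, where $\zeta\le1/4$ is chosen below. Let $\lambda$ be a subgradient of $g$ at $x$; it is bounded by a constant. Let

$$B(y)=g(x+y)-g(x)-\lambda y.$$

This function is convex and nonnegative, with $B(0)=0$ and $B(y)+B(-y)=\Delta_x(y)$.

Let $z_v(t)$ be the speed of chain $v$, and let $Z_v=\int_0^{T'}B(z_v-x)$. The processor time of this chain is $T'g(x)-\lambda x\zeta+Z_v$. Every other task uses a processor time at least equal to its length. The total is at most $PT'$, so

$$\sum_vZ_v\le ku\Delta+(P+\nu\lambda x)\zeta\le2ku\Delta.\tag{4}$$

The last inequality holds for an inverse polynomial $\zeta$, because $\Delta\ge\gamma/u^2$.

Fix $j$, and let $t=t_j-1/2$. The work done by time $t$ is at most $Pt$. This is less than $Qt_j$, because $Rt_j<P/2$. Hence some bundle $(j',v)$ with $j'\le j$ is unfinished at time $t$, and chain $v$ has not passed position $x(t_{j'}-1)$. Put $\theta=1$ if $j'=j$, and $\theta=H$ otherwise. Then

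$$\int_0^t(z_v-x)\le-\frac{\theta x}2,\qquad\int_t^{T'}(z_v-x)\ge\frac{\theta x}2-x\zeta\ge\frac{\theta x}4.$$

Both intervals are shorter than $4u$. On each of them, extend $z_v-x$ by zero to an interval of length $4u$, and apply Jensen's inequality. Since $B$ is monotone on each side of $0$,

$$Z_v\ge4u\,\Delta_x(\theta\varepsilon/16)\ge4u\theta\,\Delta_x(\varepsilon/16)\ge4u\theta\Delta/\Gamma.$$

For $\theta=H$, this contradicts (4), so $j'=j$. Each set $E_j^+$ therefore contains an element $v$ with $Z_v\ge4u\Delta/\Gamma$. By (4), there are at most $\Gamma k/2$ such elements. Replacing each $o_j$ among them by an element of $E_j$ gives a hitting set of size at most $\Gamma k/2$, a contradiction.

Hence $M^*\ge T+\zeta$, and Lemma 1 applies. ∎

**Corollary 1.** *Let $s(0)=0<s(1)\le s(2)\le\cdots$ be a polynomial-time computable concave sequence. Suppose that, at each instant, a task receives an integer number $k$ of cores and progresses at speed $s(k)$. Scheduling trees is polynomial if $s(k)=s(1)\min(k,q)$ for some $q\in\{1,2,\dots,\infty\}$, and intractable otherwise.*

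*Proof.* As observed in [8], this model is equivalent to the fractional model for the piecewise linear interpolation $f$ of $s$. Indeed, by concavity, the shares $p_i$ of a fractional schedule may be taken constant between consecutive completions. On such an interval, give task $i$ a set of $\lfloor p_i\rfloor$ cores, and pack the fractional parts on the other cores by McNaughton's wrap-around rule [10]. The average speed of task $i$ is then $f(p_i)$.

The function $f$ satisfies (L), and it is a capped power law exactly in the stated case. Theorems 2 and 3 apply. ∎

### 5.2 Smooth Speedups

**Theorem 4.** *If a computable speedup function $f$ satisfies (S) and is not a capped power law, then $\mathrm{Tree}(f)$ is intractable.*

Under (S), $g$ is $C^3$ on $(0,x_{\max})$, and $g'>0$. Define

$$\omega(x)=xg'(x)-g(x).$$

For a task running at speed $x$, this is the marginal processor time saved by increasing its duration. Consider a *junction*, where some children end and their parent starts. Moving it in time has no first-order effect on processor time exactly when the value of $\omega$ for the parent is the sum of its values for the children.

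For a power law, $\omega$ is proportional to $g$, so such a balanced junction also conserves the number of processors. We show that any other function has balanced junctions that change this number. It then pays to avoid having two of them at the same time, and we use this to encode Max-Cut.

**Lemma 5.** *Let $f$ be as in Theorem 4, and let $\rho>0$. There are computable speeds $y,x_0,x_1,x_2,x_3\in(0,x_{\max})$ at which $g''>0$, and a computable $w>0$, such that*

$$\omega(x_a)=\omega(x_{a-1})+\omega(y)\qquad(a=1,2,3),$$

*and such that the numbers $c_a=g(x_{a-1})+g(y)-g(x_a)$ satisfy $w\le c_ac_b\le(1+\rho)w$ for all $a,b$.*

*Proof.* The open set $\Omega=\{x:g''(x)>0\}$ is nonempty, since otherwise $f$ is a capped power law with $\alpha=1$. We have $\omega'(x)=xg''(x)$ and $\omega(0^+)=0$. Take rationals $y_i\in\Omega$ tending to $\inf\Omega$. Then $\omega(y_i)$ is positive and tends to $0$. Passing to a subsequence, $g(y_i)/\omega(y_i)$ tends to some $\lambda\in[0,\infty]$.

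Let $\psi(x)=g'(x)/(xg''(x))$ on $\Omega$, and suppose that $\psi\equiv\lambda$. Then $0<\lambda<\infty$, and on a component of $\Omega$ we have $g'(x)=Cx^{1/\lambda}$ with $C>0$. So $g''$ does not tend to zero at any positive finite endpoint, and this component is all of $(0,x_{\max})$. Thus $g$ is a power function and $f$ is a capped power law, which is excluded.

Hence some rational $x_0\in\Omega$ has $\psi(x_0)\ne\lambda$. Take $y=y_i$ with $i$ large. Since $\omega'(x_0)>0$, the equations define $x_1,x_2,x_3$ close to $x_0$. Cauchy's mean value theorem gives

$$\frac{c_a}{\omega(y)}=\frac{g(y)}{\omega(y)}-\psi(x_0)+o(1).$$

The $c_a$ are therefore nonzero for large $i$, and their ratios tend to $1$. Take $w=\min_ac_a^2$.

Finally, $g'$ and $g''$ can be computed by finite differences, and the $x_a$ by bisection. ∎

The balance equations can also be written as

$$c_a=x_{a-1}g'(x_{a-1})+yg'(y)-x_ag'(x_a).\tag{5}$$

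Let $(V,E)$ be a cubic graph with $\nu$ vertices and $m=3\nu/2$ edges, and let $\mathrm{mc}$ be the size of its maximum cut. There is a constant $\varepsilon_0>0$ for which it is NP-hard to distinguish $\mathrm{mc}\ge k$ from $\mathrm{mc}\le k-\varepsilon_0\nu$, where $k$ is part of the input [3].

**Lemma 6.** *For all $\kappa,w>0$,*

$$\min_{s\in\mathbb R^V}\Big(\frac\kappa2\sum_vs_v^2-\frac w2\sum_{uv\in E}|s_u-s_v|\Big)=-\frac{w^2}{8\kappa}(8\,\mathrm{mc}-3\nu).$$

*Proof.* For an orientation of the graph, let $F_v$ be the out-degree of $v$ minus its in-degree. The sum $\sum|s_u-s_v|$ is the maximum of $\sum F_vs_v$ over all orientations. For a fixed orientation, minimizing over $s$ gives $-w^2\sum F_v^2/(8\kappa)$. Moreover, $\sum F_v^2=9\nu-8b$, where $b$ counts the vertices that are neither sources nor sinks. It remains to show that $\min b=m-\mathrm{mc}$.

Given a cut, orient its edges from one side to the other. Each remaining edge, however oriented, has the wrong direction at exactly one endpoint. So $\min b\le m-\mathrm{mc}$.

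Conversely, given an orientation, split the vertices by the sign of $F_v$. Each of the $b$ vertices has exactly one edge oriented against its majority, and all other edges are cut. So $\mathrm{mc}\ge m-b$. ∎

**The instance.** Fix $\rho>0$ with $9\big((1+\rho)^2-1\big)\le4\varepsilon_0$, and apply Lemma 5. Fix a rational $p_0$ with $0<f(p_0)<x_{\max}$ and $f''(p_0)<0$. For a large integer $N$ such that $Np_0$ is an integer, put

$$P=Np_0,\qquad\eta=\frac{-f''(p_0)}{Nf'(p_0)},\qquad\theta=\eta^{1/8}.$$

We write $\tilde O(t)$ for a quantity bounded in absolute value by $t$ times a fixed polynomial in $\nu$. All estimates below hold once $N$ exceeds a fixed polynomial in $\nu$.

We shift time so that schedules start at $-1$, and ask whether they can end by $1$. Number the edges from $1$ to $m$, and give edge $j$ the *nominal time* $j\theta^2$.

Each vertex $v$ has a *gadget* of seven tasks. It consists of a chain $X_{v,0},X_{v,1},X_{v,2},X_{v,3}$, executed in this order, and a leaf $Y_{v,a}$ that is a child of $X_{v,a}$, for $a=1,2,3$. The junction $J=(v,a)$ separates $X_{v,a-1}$ and $Y_{v,a}$ from $X_{v,a}$. Its nominal time is that of the $a$-th edge of $v$ in increasing order, and we put $c_J=c_a$. Each edge $uv$ thus has two junctions $J,J'$ with the same nominal time. We put $w_{uv}=c_Jc_{J'}$.

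The *nominal interval* of a task is delimited by the nominal times of its junctions. The *initial* tasks $X_{v,0}$ and $Y_{v,a}$ begin at $-1$, and the *final* task $X_{v,3}$ ends at $1$. We call these tasks *long*, and we call $X_{v,1}$ and $X_{v,2}$ *short*.

The *nominal speed* $\xi_i$ of task $i$ is $x_a$ for $X_{v,a}$, and $y$ for $Y_{v,a}$. Its length is $\xi_i$ times its nominal duration, except that the length of $X_{v,3}$ is reduced by $x_3\eta\beta_v$. The corrections $\beta_v=\tilde O(1)$ are chosen below.

Finally, we add $N$ identical isolated tasks. Suppose that the gadgets use $D(t)\le P$ processors at time $t$. Define the *cost* of their schedule as $\int_{-1}^1h(D(t))\,dt$, where

$$h(D)=\frac{N}{f'(p_0)}\big(f(p_0)-f(p_0-D/N)\big).$$

By concavity, it is best to share the other processors equally among the isolated tasks. These can therefore complete by time $1$ if and only if their length is at most

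$$2f(p_0)-\frac{f'(p_0)}N\cdot\text{cost}.\tag{6}$$

The function $h$ is convex, and $h(D)\ge D$. For $D=\tilde O(1)$, we have

$$h(D)=D+\tfrac\eta2D^2+\tilde O(\eta^2),\qquad h'(D)=1+\tilde O(\eta),\qquad h''(D)=O(\eta).$$

Put $\kappa_i=\xi_i^2g''(\xi_i)$, and let $\kappa$ be the sum of the $\kappa_i$ over the five long tasks of a gadget. Define

$$\mathcal E(s)=\frac\kappa2\sum_vs_v^2-\frac12\sum_{uv\in E}w_{uv}|s_u-s_v|,\qquad\mathcal E^*=\min_s\mathcal E(s).$$

**Lemma 7.** *One can compute corrections $\beta_v=\tilde O(1)$ and a number $C_0=\tilde O(1)$ such that:*

*(a) some schedule of the gadgets in $[-1,1]$ has cost $C_0+\eta^2\mathcal E^*+\tilde O(\eta^2\theta)$;*

*(b) every such schedule has cost at least $C_0+\eta^2\mathcal E^*-\tilde O(\eta^2\theta)$, even if the lengths are changed by $O(\eta^4)$.*

*Proof.* Fix a schedule of the gadgets. For $J=(v,a)$, let $\tau_J$ be the starting time of $X_{v,a}$, and let $s_J$ be $\tau_J$ minus its nominal time. Moving each junction to $\tau_J$ turns the nominal interval of task $i$ into an interval $I_i$. The task runs within $I_i$, at a speed that we write as $\xi_i+z_i(t)$.

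Let $\delta_i=|I_i|-L_i/\xi_i$, so that $\int_{I_i}z_i=-\xi_i\delta_i$. Explicitly:

- $\delta_i=s_J$ for an initial task that ends at $J$;
- $\delta_i=s_{v,a+1}-s_{v,a}$ for a short task $X_{v,a}$;
- $\delta_i=\eta\beta_v-s_{v,3}$ for the final task $X_{v,3}$.

A change of $O(\eta^4)$ in the lengths adds $O(\eta^4)$ to these formulas, which all the error terms below absorb.

Let $\phi_i(z)=g(\xi_i+z)-g(\xi_i)-g'(\xi_i)z$. This function is convex, and equals $g''(\xi_i)z^2/2+O(|z|^3)$ near $0$. Hence $\phi_i(z)\ge\gamma_0\min(z^2,|z|)$ everywhere, for a constant $\gamma_0>0$.

Let $D^\tau=\sum_ig(\xi_i)\mathbf 1_{I_i}$. This step function drops by $c_J$ at time $\tau_J$. Let $D^0$ be the same function for the nominal times. The actual demand is

$$D=D^\tau+\sum_i\mathbf 1_{I_i}\big(g'(\xi_i)z_i+\phi_i(z_i)\big).\tag{7}$$

*Expansion of the cost.* Call the schedule *tame* if $|s_J|\le\theta^3$ for all $J$, and assume for now that it is tame. All junctions then lie in $W=[0,(m+1)\theta^2]$, and junctions of different edges keep their order. Long tasks have $|I_i|=1+\tilde O(\theta^2)$, and short tasks have $\theta^2/2\le|I_i|\le|W|$. For every task, $\delta_i/|I_i|=O(\theta)$.

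Let $\mu(t)=h'(D^\tau(t))=1+\tilde O(\eta)$. Before $W$ and after $W$, it takes constant values $\mu^-$ and $\mu^+$ that do not depend on the schedule. Put $\mu_i=\mu^-$ for initial tasks, $\mu_i=\mu^+$ for final tasks, and $\mu_i=1$ for short tasks. Then $\mu=\mu_i$ on $I_i\setminus W$. By the convexity of $h$ and (7),

$$\text{cost}\ \ge\ \int h(D^\tau)+\int\mu\,(D-D^\tau)\ =\ \mathcal A+\sum_i\mathcal B_i,\tag{8}$$

where

$$\mathcal A=\int h(D^\tau)-\sum_i\mu_i\xi_ig'(\xi_i)\delta_i,\qquad\mathcal B_i=\int_{I_i}\Big(\mu\,\phi_i(z_i)+(\mu-\mu_i)g'(\xi_i)z_i\Big).$$

Consider an edge, with junctions $J$ and $J'$. Let $\bar D$ be the mean of the values of $D^0$ just before and just after its nominal time. Near this time, the integral of $D^\tau-D^0$ is $c_Js_J+c_{J'}s_{J'}$. The integral of $(D^\tau)^2-(D^0)^2$ is

$$2\bar D\,(c_Js_J+c_{J'}s_{J'})-c_Jc_{J'}|s_J-s_{J'}|,$$

as one checks using $2\min(s,s')=s+s'-|s-s'|$.

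Substitute these two integrals in the expansion of $h$. The linear coefficient of $s_J$ in $\mathcal A$ is then

$$\eta b_J:=c_J(1+\eta\bar D)-\sum_{i\text{ ends at }J}\mu_i\xi_ig'(\xi_i)+\sum_{i\text{ starts at }J}\mu_i\xi_ig'(\xi_i).$$

By (5), the terms of order one cancel, so $b_J=\tilde O(1)$. The numbers $b_J$ depend neither on the schedule nor on the $\beta_v$. We obtain

$$\mathcal A=C_1+\eta\sum_Jb_Js_J-\frac\eta2\sum_{\text{edges}}c_Jc_{J'}|s_J-s_{J'}|+\tilde O(\eta^2\theta),\tag{9}$$

where $C_1=\int h(D^0)-\eta\mu^+x_3g'(x_3)\sum_v\beta_v$.

Write $\kappa'=x_3^2g''(x_3)$, and choose

$$\beta_v=\frac{b_{v,1}+b_{v,2}+b_{v,3}}{\kappa'},\qquad C_0=C_1+\frac{\kappa'\eta^2}2\sum_v\beta_v^2.$$

Suppose that the three junctions of each gadget $v$ have a common displacement $s_v$. The linear term $\eta\kappa'\beta_vs_v$ in (9) then cancels against the cross term of $\frac{\kappa'}2(\eta\beta_v-s_v)^2$. In that case,

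$$\mathcal A+\sum_{i\text{ long}}\frac{\kappa_i\delta_i^2}2=C_0+\eta^2\mathcal E(s/\eta)+\tilde O(\eta^2\theta).\tag{10}$$

*Proof of (a).* Choose the common displacements so that $s/\eta$ minimizes $\mathcal E$. They are $\tilde O(\eta)$. Run each task at constant speed on $I_i$.

Then $z_i=0$ for short tasks, and $z_i=\tilde O(\eta)$ for long ones. So $D-D^\tau=\tilde O(\eta)$, and (8) is an equality up to $\tilde O(\eta^3)$. Moreover, $\mathcal B_i=0$ for short tasks, and $\mathcal B_i=\kappa_i\delta_i^2/2+\tilde O(\eta^2\theta^2)$ for long ones. Equation (10) gives (a).

*Proof of (b).* Since $\mathcal E^*\le0$, we may assume that the cost is at most $C_0$, which equals $\int D^0+\tilde O(\eta)$.

We first show that the schedule is tame. Integrating (7) and using (5), we get

$$\text{cost}\ \ge\ \int D=\int D^0+\sum_i\int_{I_i}\phi_i(z_i)+\tilde O(\eta).$$

Hence $\int_{I_i}\phi_i(z_i)=\tilde O(\eta)$ for every $i$. As $|I_i|\le2$, Jensen's inequality gives $2\phi_i(-\xi_i\delta_i/2)=\tilde O(\eta)$. For the leaves $Y_{v,a}$, this yields $s_J=\tilde O(\eta^{1/2})=\tilde O(\theta^4)$. So the schedule is tame.

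We now bound $\mathcal B_i$. We have $\mu\ge(1-2\theta)+\theta$ and, for every $z$,

$$\theta\,\phi_i(z)-\tilde O(\eta)|z|\ \ge\ -\tilde O(\eta^2/\theta).$$

The second term in $\mathcal B_i$ vanishes outside $W$, and $|W|=\tilde O(\theta^2)$. Therefore

$$\mathcal B_i\ \ge\ (1-2\theta)\int_{I_i}\phi_i(z_i)-\tilde O(\eta^2\theta)\ \ge\ \big(1-O(\theta)\big)\frac{\kappa_i\delta_i^2}{2|I_i|}-\tilde O(\eta^2\theta).\tag{11}$$

The last step uses Jensen's inequality and $\delta_i/|I_i|=O(\theta)$.

The cost is at most $C_0=C_1+\tilde O(\eta^2)$. By (8), (9) and (11),

$$\sum_i\frac{\delta_i^2}{|I_i|}=\tilde O\Big(\eta\max_J|s_J|+\eta^2\Big).$$

The terms of the leaves give $\max_J|s_J|=\tilde O(\eta)$. The terms of the short tasks then give $s_{v,a+1}-s_{v,a}=\tilde O(\eta\theta)$.

In the lower bound formed by (8), (9) and (11), drop the nonnegative main terms of the short tasks, and replace each $s_{v,a}$ by $s_{v,3}$. This replacement changes the bound by $\tilde O(\eta^2\theta)$. The same holds for replacing $(1-O(\theta))/|I_i|$ by $1$ for the long tasks. Equation (10) then gives (b). ∎

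*Proof of Theorem 4.* Put

$$e=-\frac{w^2}{8\kappa}(8k-3\nu),\qquad\chi=\frac{w^2\varepsilon_0}{4\kappa}.$$

All weights $w_{uv}$ lie in $[w,(1+\rho)w]$, and $8\,\mathrm{mc}-3\nu\le9\nu$. By Lemma 6 and the choice of $\rho$, we have $\mathcal E^*\le e$ if $\mathrm{mc}\ge k$, and $\mathcal E^*\ge e+2\chi$ if $\mathrm{mc}\le k-\varepsilon_0\nu$.

Take $N$ polynomial in $\nu$ and large enough that the errors in Lemma 7 are below $\chi\eta^2/2$. Let $C=C_0+\eta^2(e+\chi)$. Give the isolated tasks the length (6) that corresponds to cost $C$; it is positive for large $N$.

If $\mathrm{mc}\ge k$, Lemma 7(a) gives a schedule of cost at most $C$, so $M^*\le2$.

Now let $\mathrm{mc}\le k-\varepsilon_0\nu$, and suppose that some schedule has makespan at most $2(1+\eta^4)$. Compressing time gives a schedule in $[-1,1]$ for all lengths divided by $1+\eta^4$. By (6), its cost is at most $C+O(N\eta^4)=C+O(\eta^3)$. By Lemma 7(b), its cost is at least $C+\chi\eta^2/2$. This is a contradiction for large $N$.

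Lemma 1 thus applies, with $T=2$ and $\zeta=2\eta^4$. ∎

## 6 Conclusion

We have classified the computable concave speedups that are linear near the origin or $C^3$ until they level off. Among them, unless P = NP, trees can be scheduled optimally in polynomial time exactly for the capped power laws. The models of Prasanna and Musicus and of Muntz and Coffman are the two extreme cases of this family. For the $p^\alpha$ model, a common limit on the parallelism of tasks can be handled exactly, whereas restricting tasks to whole cores makes the problem strongly NP-hard.

Several questions remain open. The classification does not cover speedups outside the two classes, such as a power law continued by its tangent line. The reductions use a growing number of processors and have inverse polynomial gaps, so they exclude neither a PTAS nor an exact algorithm for a fixed number of processors. Finally, the uncapped solution extends to series-parallel graphs and to time-varying processor profiles [7], while our proof for capped power laws uses both the tree structure and a constant profile.
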